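# How large can a class of matrices with no spillover updates be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganai and Adhikari showed that selected eigenvalues of a matrix in the Jordan or Lie algebra of an orthosymmetric scalar product can be moved without disturbing, or even knowing, the other eigenpairs. We determine how far this class of matrices can be enlarged. Consider $n\times n$ matrices with distinct eigenvalues in the ground field, and require that any $p<n$ eigenpairs suffice to compute the perturbation. The largest possible class has dimension exactly $n(n+1)/2+p(p-1)/2$, with real dimensions doubled in the complex case. It is obtained by leaving the scalar product partly unknown. If $n\ge p+2$, a dense open part of every smooth class of this dimension is a union of open pieces of classes defined by orthosymmetric scalar products. This fails for $n=p+1$. For linear classes and $n\ge 9p/4+1$, the maximal dimension drops to $n(n+1)/2$, and only the Jordan algebras of symmetric bilinear forms attain it. This last bound is false for $n<2p-1$. We also obtain the exact maximal dimension when eigenvalues are moved in groups, with Jordan blocks allowed.

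**Keywords.** No spillover perturbation, orthosymmetric scalar product, Jordan algebra, invariant subspace, rigidity

## 1. Introduction

Let $A\in\mathbb K^{n\times n}$, where $\mathbb K\in\{\mathbb R,\mathbb C\}$, and suppose that
$$A\,[X_c\ \ X_f]=[X_c\ \ X_f]\,\mathrm{diag}(\Lambda_c,\Lambda_f)$$
with $[X_c\ \ X_f]$ nonsingular. The theorems of Brauer [4] and Rado [10] replace the eigenvalues of $\Lambda_c$ by those of a given matrix $\Lambda_a$, using only $(X_c,\Lambda_c)$. They need no structure and keep the remaining eigenvalues, but in general they change the remaining eigenvectors. A *no spillover* perturbation keeps these too:
$$\triangle A\,X_c=X_c(\Lambda_a-\Lambda_c),\qquad \triangle A\,X_f=0. \tag{1.1}$$

For structured matrices, (1.1) can still be solved without knowing $X_f$. Let $\star\in\{T,*\}$. We call a nonsingular matrix $H=\pm H^\star$ *orthosymmetric*. Its Jordan algebra $\mathbb J_H$ and Lie algebra $\mathbb L_H$ consist of the matrices with $H^{-1}A^\star H=\epsilon A$, for $\epsilon=1$ and $\epsilon=-1$ respectively.

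**Theorem 1.1** (Ganai and Adhikari [7, Theorem 2.7]). *Let $H$ be orthosymmetric and unitary, let $H^{-1}A^\star H=\epsilon A$, and suppose that $\sigma(\epsilon\Lambda_c^\star)\cap\sigma(\Lambda_f)=\emptyset$. Then*
$$\triangle A=X_c(\Lambda_a-\Lambda_c)(X_c^\star HX_c)^{-1}X_c^\star H \tag{1.2}$$
*solves (1.1). It has the structure of $A$ if $X_c^\star HX_c\Lambda_a=\epsilon\Lambda_a^\star X_c^\star HX_c$.*

Related updates are known for quadratic models [5], structured pencils [1], symplectic matrices [11] and palindromic systems [13]. These works start from a structure and derive a formula. We ask which classes of matrices admit any formula at all.

In [7], eigenvalues are moved in groups that are closed under the pairing $\lambda\mapsto\epsilon\lambda^\star$. We therefore fix positive integers $d_1\le\dots\le d_m$ with sum $n$. A *grouped matrix* is a matrix $A$ together with a decomposition $\mathbb K^n=U_1\oplus\dots\oplus U_m$ into invariant subspaces, such that $\dim U_i=d_i$ and the restrictions $A|_{U_i}$ have pairwise disjoint spectra. Grouped matrices form a smooth manifold $\mathcal M$ that is locally identified with $\mathbb K^{n\times n}$. For $I\subset\{1,\dots,m\}$ put
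$$U_I=\bigoplus_{i\in I}U_i,\qquad u_I=(U_i,\,A|_{U_i})_{i\in I}.$$
The *data* $u_I$ are the selected invariant pairs, with no preferred bases.

Suppose that a rule must produce a solution of (1.1) from $u_I$, for a target with $\Lambda_a-\Lambda_c$ nonsingular. This is the case when every selected eigenvalue is moved and its Jordan chains are kept. Then $\ker\triangle A=U_{I^c}$, so the data must determine $U_{I^c}$. Conversely, once $U_{I^c}$ is known, (1.1) can be solved for every target. Hence a rule exists precisely on the following classes.

**Definition 1.2.** Let $1\le k<m$. A set $\mathcal C\subset\mathcal M$ is *$k$-updatable* if, for every $k$-element set $I$, members of $\mathcal C$ with the same data $u_I$ have the same subspace $U_{I^c}$. Its *dimension* is the largest dimension of a smooth submanifold contained in it.

The rule may be tailored to the class, may be discontinuous, and need not preserve any structure. The basic example is
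$$\mathcal O(H)=\{\text{grouped matrices whose }U_i\text{ are pairwise }H\text{-orthogonal}\},$$
with $H$ orthosymmetric. This class is $1$-updatable. It contains the members of $\mathbb J_H$ and $\mathbb L_H$ whose groups are closed under the pairing [7, Proposition 2.3].

**Problem 1 (Q1).** *Find the largest dimension of a $k$-updatable class.*

**Problem 2 (Q2).** *Decide whether the largest classes must come from scalar products.*

**Problem 3 (Q3).** *Answer the same questions for linear spaces of matrices.*

Section 2 solves (Q1) for all group sizes. When a single group must suffice, $\mathcal O(H)$ is as large as possible. When $k\ge2$ groups are supplied, the class can be enlarged by exactly $\sum_{i<j\le k}d_id_j$ parameters over $\mathbb K$. Section 3 answers (Q2) affirmatively, in a local sense, if $m\ge k+2$ and either $k=1$ or the groups have equal size. Section 4 solves (Q3) for $p$ simple eigenvalues when $n\ge 9p/4+1$, and shows that the answer is different when $n<2p-1$.

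We are not aware of earlier bounds on the size of such classes, but two ingredients have clear antecedents. Our construction recovers $H$ from the orthogonality of the selected subspaces, an idea used by Berman [2] to correct mass matrices. The answer to (Q2) is related to the theorem of Birkhoff and von Neumann [3] that orthocomplementations of a projective space come from Hermitian forms, and to local forms of the fundamental theorem of projective geometry [12]. Here the complement is only locally defined, and it may depend on several subspaces and on the eigenvalues. The eigenvectors of linear spaces of matrices are studied from a different viewpoint in [6].

**Notation.** Dimensions are real unless a subscript says otherwise, and $\kappa=\dim\mathbb K\in\{1,2\}$. We write $[r]=\{1,\dots,r\}$ and
$$D=\sum_{i\le j}d_id_j,\qquad \gamma_k=\sum_{i<j\le k}d_id_j.$$
Matrices are partitioned according to $(d_1,\dots,d_m)$. The submatrix of $Z$ with block rows $I$ and block columns $J$ is $Z_{IJ}$, and a dot stands for all indices. The space of matrices supported in block $(i,j)$ is $\mathcal E_{ij}$. The column space of $X$ is $\mathfrak R(X)$.

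## 2. The largest updatable classes

We first bound the dimension of an arbitrary updatable class, and then show that formula (1.2) attains the bound.

### 2.1 Upper bound

A *frame* of a grouped matrix is a pair $(X,\Lambda)$ such that $X=[X_1\ \cdots\ X_m]$ is nonsingular, $\mathfrak R(X_i)=U_i$, and $\Lambda=X^{-1}AX$. The map $\pi$ from frames to grouped matrices is a submersion. Split $Z\in\mathbb K^{n\times n}$ into its block diagonal part $Z^{\rm d}$ and the remainder $Z^{\rm o}$. Each frame gives a chart of $\mathcal M$,
$$Z\longmapsto\pi\big(X(I_n+Z^{\rm o}),\ \Lambda+Z^{\rm d}\big). \tag{2.1}$$
The block columns $Z_{\cdot I}$ are coordinates for $u_I$. In the basis $X$, the subspace $U_{I^c}$ is the graph of
$$Z_{II^c}\,(I_n+Z^{\rm o})_{I^cI^c}^{-1}=Z_{II^c}+O(\|Z\|^2). \tag{2.2}$$
Through (2.1), we regard tangent spaces as real subspaces of $\mathbb K^{n\times n}$.

Let $\mathcal N$ be a $k$-updatable submanifold. Let $\mathcal N^\circ$ be the dense open set of points near which all the maps $u_I|_{\mathcal N}$ have constant rank.

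**Lemma 2.1.** *Let $\mathcal T$ be the tangent space of $\mathcal N$ at a point of $\mathcal N^\circ$. If $Z\in\mathcal T$ and $|I|\ge k$, then*
$$Z_{\cdot I}=0\quad\Longrightarrow\quad Z_{I\cdot}=0. \tag{2.3}$$

**Proof.** It suffices to treat $|I|=k$. By the constant rank theorem, $Z$ is tangent to a curve in $\mathcal N$ along which $u_I$ is constant. Then $U_{I^c}$ is constant along this curve, so $Z_{II^c}=0$ by (2.2). Also $Z_{II}=0$ by assumption. $\square$

**Theorem 2.2.** *Every $k$-updatable class has dimension at most $\kappa(D+\gamma_k)$.*

**Proof.** Take $\mathcal T$ as in Lemma 2.1, and let $\mathcal T_j=\{Z\in\mathcal T:Z_{\cdot[j]}=0\}$. Then $\mathcal T_m=0$. For $j>k$, the first $j-1$ block rows of any element of $\mathcal T_{j-1}$ vanish by (2.3). Hence
$$\dim\mathcal T/\mathcal T_k\le\kappa n(d_1+\dots+d_k),\qquad
\dim\mathcal T_{j-1}/\mathcal T_j\le\kappa d_j(d_j+\dots+d_m)\quad(j>k). \tag{2.4}$$
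The right-hand sides add up to $\kappa(D+\gamma_k)$. $\square$

### 2.2 Classes attaining the bound

**Theorem 2.3.** *Let $H_0=\pm H_0^\star$ be nonsingular and block diagonal, and let $\mathcal F$ be the real space of all matrices with the same symmetry as $H_0$. There are a subspace $\mathcal L\subset\mathcal F$ of dimension $\kappa\gamma_k$ and a $k$-updatable submanifold $\mathcal N$ of dimension $\kappa(D+\gamma_k)$ with the following properties.*

*(a) Each member of $\mathcal N$ lies in $\mathcal O(H)$ for some nonsingular $H\in H_0+\mathcal L$.*

*(b) For every $k$-element set $I$, this $H$ is the only solution in $H_0+\mathcal L$ of the linear equations*
$$X_i^\star HX_j=0\qquad(i,j\in I,\ i<j). \tag{2.5}$$

*(c) With this $H$ and $X_c=[X_i]_{i\in I}$, formula (1.2) solves (1.1).*

**Proof.** For $|I|=k$, the map $L\mapsto(L_{ij})_{i,j\in I,\,i<j}$ on $\mathcal F$ has real rank $\kappa\sum_{i,j\in I,\,i<j}d_id_j$. This is at least $\kappa\gamma_k$, because the $d_i$ are nondecreasing. So all these maps are injective on a generic subspace $\mathcal L$ of dimension $\kappa\gamma_k$.

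Take a block diagonal grouped matrix and use (2.1) with $X=I_n$. Put $G=I_n+Z^{\rm o}$, and consider the equations
$$\big(G^\star(H_0+L)G\big)_{ij}=0\qquad(i<j)$$
in $(Z,L)\in\mathbb K^{n\times n}\times\mathcal L$. Their linearization at the origin is
$$(H_0)_{ii}Z_{ij}+Z_{ji}^\star(H_0)_{jj}+L_{ij}=0\qquad(i<j).$$
By the implicit function theorem, the equations can be solved for the blocks $Z_{ij}$ with $i<j$. The solutions near the origin thus form a manifold of dimension $\kappa(D+\gamma_k)$.

If $Z=0$ in the linearized equations, then $L=0$ by the choice of $\mathcal L$. Hence the projection $(Z,L)\mapsto Z$ embeds a small piece of this manifold in $\mathcal M$. Let $\mathcal N$ be the image. Then (a) holds.

The maps $L\mapsto(X_i^\star LX_j)_{i,j\in I,\,i<j}$ remain injective on $\mathcal L$ for $X$ near $I_n$. After shrinking $\mathcal N$, this gives (b). Thus the data determine $H$, and hence also $U_{I^c}$, the $H$-orthogonal complement of $U_I$. Finally, $X_c^\star HX_f=0$, so $X_c^\star HX_c$ is nonsingular and (c) follows. $\square$

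The choice $H_0=I_n$ is available for all group sizes, so (Q1) is solved. The same computation with $\mathcal L=0$, in a frame of any given point, shows that every nonempty $\mathcal O(H)$ is a manifold of dimension $\kappa D$.

**Corollary 2.4.** *Let all $d_i=1$ and $1\le p<n$. The largest dimension of a $p$-updatable class is*
$$\kappa\left(\frac{n(n+1)}2+\frac{p(p-1)}2\right).$$

## 3. Recovering the scalar product from an extremal class

In this section we consider (Q2). Throughout, we make the following assumption.

**(E)** $\mathcal N$ is a $k$-updatable submanifold of dimension $\kappa(D+\gamma_k)$, we have $m\ge k+2$, and either $k=1$ or $d_1=\dots=d_m$.

We shall see that each tangent space defines an involution of the matrix algebra, and that this involution is the adjoint map of the required scalar product.

**Lemma 3.1.** *Let $\mathcal T$ be the tangent space at a point of $\mathcal N^\circ$, in any frame.*

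*(a) $\mathcal T$ contains all block diagonal matrices.*

*(b) There is a unique real linear map $\tau$ on $\bigoplus_{i\ne j}\mathcal E_{ij}$ such that $\tau(\mathcal E_{ij})=\mathcal E_{ji}$ and*
$$\mathcal T\cap(\mathcal E_{ij}\oplus\mathcal E_{ji})=\{P-\tau(P):P\in\mathcal E_{ij}\}\qquad(i\ne j).$$
*It satisfies $\tau^2=\mathrm{id}$.*

*(c) If $Z\in\mathcal T$ is supported on off-diagonal blocks within $J\times J$, where $|J|=3$, then $\tau(Z)=-Z$.*

**Proof.** Under (E), the bounds (2.4) have the same sum for every numbering of the groups. So they are equalities for every numbering.

Number $i$ last. Then $\mathcal T_{m-1}$ is contained in $\mathcal E_{ii}$ by (2.3), and it has dimension $\kappa d_i^2$. This proves (a).

Number $i$ and $j$ last. Since $m-2\ge k$, the space $\mathcal T_{m-2}$ is supported in $\{i,j\}\times\{i,j\}$. Its dimension is $\kappa(d_i^2+d_id_j+d_j^2)$. By (a), the space $\mathcal T\cap(\mathcal E_{ij}\oplus\mathcal E_{ji})$ has dimension $\kappa d_id_j$. By (2.3), it meets both $\mathcal E_{ij}$ and $\mathcal E_{ji}$ trivially. It is therefore the graph of an isomorphism, which proves (b).

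For (c), let $J=\{i,j,l\}$. Subtract from $Z$ elements of the form $P-\tau(P)$ so as to clear the blocks $(j,i)$, $(l,i)$ and $(l,j)$. The remainder has $m-2\ge k$ zero block columns, including column $i$. Its row $i$ vanishes by (2.3). So the remainder lies in $\mathcal T\cap\mathcal E_{jl}=0$. $\square$

The next lemma is a variant of the classical description of involutions of matrix algebras; see [8, §2].

**Lemma 3.2.** *Let $m\ge3$. Let $\tau$ be a real linear involution of $\bigoplus_{i\ne j}\mathcal E_{ij}$ with $\tau(\mathcal E_{ij})=\mathcal E_{ji}$. Suppose that*
$$\tau(PQ)=\tau(Q)\tau(P)\qquad(P\in\mathcal E_{il},\ Q\in\mathcal E_{lj},\ i,l,j\text{ distinct}). \tag{3.1}$$
*Then $\tau(Z)=H^{-1}Z^\star H$ for some $\star\in\{T,*\}$ and some block diagonal orthosymmetric $H$.*

**Proof.** We first extend $\tau$ to the diagonal blocks. Given $C\in\mathcal E_{ii}$, choose $j\ne i$ and write $C=\sum_aP_aQ_a$ with $P_a\in\mathcal E_{ij}$ and $Q_a\in\mathcal E_{ji}$. Put $C'=\sum_a\tau(Q_a)\tau(P_a)\in\mathcal E_{ii}$. For $R\in\mathcal E_{il}$ with $l\ne i,j$, two applications of (3.1) give
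$$\tau(CR)=\sum_a\tau(Q_aR)\,\tau(P_a)=\tau(R)\,C'.$$
The same identity holds for $R\in\mathcal E_{ij}$, since this space is spanned by products from $\mathcal E_{il}\mathcal E_{lj}$. The identity determines $C'$, so $C'$ does not depend on the choices made. Define $\tau(C)=C'$.

A symmetric computation gives $\tau(RC)=\tau(C)\tau(R)$ for off-diagonal $R$ in block column $i$. For $C_1,C_2\in\mathcal E_{ii}$ and every $R\in\mathcal E_{il}$ with $l\ne i$,
$$\tau(R)\,\tau(C_1C_2)=\tau(C_1C_2R)=\tau(R)\,\tau(C_2)\,\tau(C_1).$$
Thus $\tau$ reverses all products in $\mathbb K^{n\times n}$. Also $\tau^2=\mathrm{id}$, since the off-diagonal blocks generate the algebra.

On the centre $\mathbb K$, the map $\tau$ is the identity or complex conjugation. Choose $\star=T$ or $\star=*$ accordingly. Then $Z\mapsto\tau(Z^\star)$ is a $\mathbb K$-algebra automorphism, hence inner. So $\tau(Z)=H^{-1}Z^\star H$ for some nonsingular $H$.

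From $\tau^2=\mathrm{id}$ we get $H^\star=cH$ with $c$ a scalar. If $\star=T$, then $c=\pm1$. If $\star=*$, then $|c|=1$ and we can rescale $H$ to be Hermitian. Finally, $\tau$ fixes the identity element of each $\mathcal E_{ii}$, so $H$ is block diagonal. $\square$

**Theorem 3.3.** *Assume (E). For every $a\in\mathcal N^\circ$ there is an orthosymmetric $H$ such that $a\in\mathcal O(H)$ and $\mathcal N$ contains a neighbourhood of $a$ in $\mathcal O(H)$. If $k=1$, then $\mathcal N$ and $\mathcal O(H)$ coincide near $a$.*

**Proof.** We work on the manifold of frames $\widetilde{\mathcal N}=\pi^{-1}(\mathcal N^\circ)$. The map $\tau$ of Lemma 3.1 is a smooth function on $\widetilde{\mathcal N}$, because the intersections defining it have constant dimension.

If $Z$ is off-diagonal and $E$ is block diagonal, then the vector $(XZ,E)$ is tangent to $\widetilde{\mathcal N}$ at $(X,\Lambda)$ exactly when $Z+E\in\mathcal T$. So, for constant off-diagonal $P$ and constant block diagonal $E$,
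$$v_P=\big(X(P-\tau(P)),\,0\big)\qquad\text{and}\qquad w_E=(0,E)$$
are vector fields on $\widetilde{\mathcal N}$. Their Lie brackets are tangent to $\widetilde{\mathcal N}$ as well. We write $v\tau$ for the derivative of $\tau$ along a field $v$.

Let $P\in\mathcal E_{il}$ and $Q\in\mathcal E_{lj}$, with $i,l,j$ distinct. Then $[v_P,v_Q]=(XZ,0)$, where
$$Z=PQ-\tau(Q)\tau(P)-(v_P\tau)(Q)+(v_Q\tau)(P).$$
The four terms lie in the blocks $(i,j)$, $(j,i)$, $(j,l)$ and $(l,i)$, respectively. Lemma 3.1(c) gives $\tau(Z)=-Z$. Comparing the blocks $(i,j)$ and $(j,i)$ proves (3.1). Since $Z_{lj}=0$, we also obtain $(v_P\tau)(Q)=0$.

Thus $v_P\tau$ vanishes on $\mathcal E_{lj}$ for every $j\ne i,l$. At any given frame, $v_P$ equals $v_{P'}$ with $P'=-\tau(P)\in\mathcal E_{li}$. So $v_P\tau$ vanishes on $\mathcal E_{ij}$ too. Differentiating $\tau^2=\mathrm{id}$ shows that it vanishes on $\mathcal E_{jl}$ and $\mathcal E_{ji}$. Every other off-diagonal block is spanned by products, as in (3.1), of these blocks. Differentiating (3.1) therefore gives $v_P\tau=0$. By linearity this holds for all off-diagonal $P$.

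Next, for $P\in\mathcal E_{il}$ we have $[w_E,v_P]=\big(-X(w_E\tau)(P),\,0\big)$. Hence $(w_E\tau)(P)\in\mathcal T\cap\mathcal E_{li}=0$, so $w_E\tau=0$.

Now fix a frame $(X_0,\Lambda_0)$ of $a$, and let $\tau_0$ be the value of $\tau$ there. By Lemma 3.2, $\tau_0(Z)=H_0^{-1}Z^\star H_0$ with $H_0$ block diagonal and orthosymmetric. Let $P$ be strictly block lower triangular, and put $F=P-\tau_0(P)$. Since $\tau$ is constant along the integral curves of $v_P+w_E$, the curve through $(X_0,\Lambda_0)$ is $(X_0e^{tF},\Lambda_0+tE)$. For small $(P,E)$ it exists up to $t=1$, so
$$\pi(X_0e^{F},\ \Lambda_0+E)\in\mathcal N. \tag{3.2}$$

Since $F^\star H_0=-H_0F$, we have $(e^F)^\star H_0e^F=H_0$. So the points (3.2) lie in $\mathcal O(H)$, where $H=(X_0^{-1})^\star H_0X_0^{-1}$. The parametrization (3.2) is an immersion at the origin, and it has $\kappa D=\dim\mathcal O(H)$ parameters. Its image thus contains a neighbourhood of $a$ in $\mathcal O(H)$. If $k=1$, then $\dim\mathcal N=\kappa D$, and the last assertion follows. $\square$

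**Remark 3.4.** Every orthosymmetric matrix is congruent to a unitary one. So, up to a change of basis, the scalar products produced by Theorem 3.3 are exactly of the kind assumed in [7]. Under (E), every correct rule agrees with (1.2) on $\mathcal N^\circ$ for a suitable $H$, because the solution of (1.1) is unique.

## 4. Linearly structured classes

We now turn to (Q3), with all $d_i=1$. A real linear subspace $\mathbb S\subset\mathbb K^{n\times n}$ is called *$p$-updatable* if some nonempty open subset $\Omega$ of $\mathbb S$ satisfies two conditions:

- Its matrices have $n$ distinct eigenvalues in $\mathbb K$.
- With a continuous numbering of these eigenvalues, $\Omega$ is a $p$-updatable class.

Only a local rule is thus required. If $H=H^T$ is nonsingular, then $\mathbb J_H$ is $p$-updatable for all $p$, and it has dimension $\kappa\theta(n)$, where $\theta(r)=r(r+1)/2$.

Fix $A\in\Omega$. After a similarity we may assume that $A=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. In the chart (2.1), a matrix $C\in\mathbb S$ corresponds to the tangent vector $Z\in\mathcal T$ given by
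$$C_{ii}=Z_{ii},\qquad C_{ij}=(\lambda_j-\lambda_i)Z_{ij}\quad(i\ne j).$$
In particular, $C$ and $Z$ have the same zero pattern. For $|I|\ge p$, put
$$\mathbb S_I=\{B\in\mathbb S:B_{\cdot I}=0\},\qquad
\mathcal Y_I=\{y\in\mathbb K^{1\times I^c}:\ yB_{I^c\cdot}=0\text{ for all }B\in\mathbb S_I\}.$$
Linearity gives the following strengthening of Lemma 2.1.

**Lemma 4.1.** *Let $|I|\ge p$.*

*(a) If $B\in\mathbb S_I$, then $B_{I\cdot}=0$.*

*(b) If $Z\in\mathcal T$ and $Z_{I^cI}=0$, then every row of $Z_{II^c}$ lies in $\mathcal Y_I$.*

**Proof.** The data $u_I$ determine $U_{I^c}$, since this is the intersection of the complements belonging to the $p$-element subsets of $I$.

Let $B\in\mathbb S_I$, and let $A'\in\Omega$ satisfy $U_I(A')=U_I(A)$. For small $t$, the matrices $A'$ and $A'+tB$ have the same data $u_I$. So both leave $U_{I^c}(A')$ invariant, and hence so does $B$. Since $B$ annihilates $U_I(A')$, we get $\mathfrak R(B)\subset U_{I^c}(A')$. Taking $A'=A$ proves (a).

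For (b), let $C\in\mathbb S$ correspond to $Z$, and take $A'=A+tC$ with $t$ small. Then $U_I(A')=U_I(A)$, because $C_{I^cI}=0$. By (2.2), $U_{I^c}(A')$ is the graph of $tZ_{II^c}+O(t^2)$ over $U_{I^c}(A)$. The space $\mathfrak R(B)$ lies both in this graph and in $U_{I^c}(A)$. Hence $Z_{II^c}B_{I^c\cdot}=0$. $\square$

Put $q=p+1$. For a $q$-element set $J$, call $j\in J$ *inert* if row $j$ of every matrix in $\mathbb S_{J\setminus\{j\}}$ is zero. Let $b(J)$ be the number of inert elements of $J$, and let $s(J)=\dim_{\mathbb K}\mathcal Y_J$.

**Lemma 4.2.** *If $n\ge2q$, then $\sum_Jb(J)\le\sum_Js(J)$, where the sums run over all $q$-element sets.*

**Proof.** The left side counts the pairs $(I,j)$ such that $|I|=p$, $j\notin I$, and row $j$ vanishes on $\mathbb S_I$. For each such pair there are $n-q$ sets $J\supset I$ of size $q$ with $j\notin J$. For each of them, the coordinate vector $e_j^T$ lies in $\mathcal Y_J$. A given pair $(J,j)$ arises from at most $q$ sets $I$, and $\mathcal Y_J$ contains at most $s(J)$ coordinate vectors. Thus $(n-q)\sum_J b(J)\le q\sum_J s(J)$. $\square$

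**Lemma 4.3.** *Let $|J|=q$, $s=s(J)$ and $b=b(J)$. Then*
$$\frac{\dim\mathbb S}{\kappa}\le\theta(n)+c-\delta(s),$$
*where*
$$c=\sum_{i=1}^q\min\{q-i,\ s+(b-i)_+\},\qquad \delta(s)=s(n-q)-\binom s2.$$
*Moreover, if $s=b=0$ and $J=[q]$, then every upper triangular $Z\in\mathcal T$ has $Z_{1j}=0$ for all $j>1$.*

**Proof.** Number the indices so that $J=[q]$, with the inert elements first. Number $J^c$ so that a vector in $\mathbb K^{J^c}$ annihilated by $\mathcal Y_J$ is determined by its coordinates $q+1,\dots,n-s$.

We first bound $\dim\mathbb S_J$. Let $q<j\le n-s$. By Lemma 4.1(a), column $j$ of a matrix in $\mathbb S_{[j-1]}$ is determined by its entries in rows $j,\dots,n-s$. Also $\mathbb S_{[n-s]}=0$, since all rows up to $n-s$ vanish on this space. Hence
$$\dim\mathbb S_J\le\kappa\,\theta(n-q-s). \tag{4.1}$$

Next we impose linear conditions on $Z\in\mathcal T$ that force $Z_{\cdot J}=0$. Each condition has values in $\mathbb K$. Begin by setting to zero all entries below the diagonal in the columns $J$. By Lemma 4.1(b), the rows of $Z_{JJ^c}$ then lie in $\mathcal Y_J$.

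We now clear the entries $Z_{ij}$ with $i<j\le q$, treating the rows in the order $i=q,q-1,\dots,1$. Row $i$ can be cleared directly with $q-i$ conditions.

Alternatively, impose $s$ conditions to make $Z_{iJ^c}=0$, and $(b-i)_+$ conditions to make $Z_{ij}=0$ for the inert $j>i$. Suppose that $j\in J$ is not inert and $j>i$, and put $I=J\setminus\{j\}$. Row $j$ has already been treated, so $Z_{I^cI}=0$. By Lemma 4.1(b), row $i$ of $Z_{II^c}$ lies in $\mathcal Y_I$. This row equals $Z_{ij}e_j^T$, and $e_j^T\notin\mathcal Y_I$. So $Z_{ij}=0$.

Choosing the cheaper option in each row costs $c$ conditions in total. If $s=b=0$, the second option needs no conditions, which proves the last assertion of the lemma.

Finally, set the first $q$ diagonal entries to zero. We have imposed at most $\theta(n)-\theta(n-q)+c$ conditions, and they force the corresponding matrix $C$ into $\mathbb S_J$. The bound follows from (4.1), since $\theta(n-q)-\theta(n-q-s)=\delta(s)$. $\square$

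**Theorem 4.4.** *Let $p\ge1$ and $n\ge\frac94p+1$. Every $p$-updatable real linear subspace $\mathbb S\subset\mathbb K^{n\times n}$ satisfies*
$$\dim\mathbb S\le\kappa\,\frac{n(n+1)}2.$$
*Equality holds if and only if $\mathbb S=\mathbb J_H$ for the bilinear form of a nonsingular matrix $H=H^T$.*

**Proof.** Suppose that $\dim\mathbb S\ge\kappa\theta(n)$. We show that $\mathbb S=\mathbb J_H$. Put $u=n-2q$. The hypothesis gives $u\ge0$ and $4u+6>q$.

We claim that no $J$ has both $s\ge1$ and $b\le s$. By Lemma 4.3, it suffices to show that $c<\delta(s)$ for such a set. Note that $c\le\binom q2$ and that $\delta$ is increasing on $\{0,\dots,n-q\}$. There are three cases.

- If $s>q$, then $\delta(s)\ge\delta(q)\ge q^2-\binom q2>\binom q2$.
- If $s\ge2u+3$, then $\delta(s)\ge\delta(2u+3)=(2u+3)(q-1)>\binom q2$.
- If $s\le q$ and $s\le2u+2$, then
$$c\le\sum_{r=0}^{q-1}\min\{r,s\}+\binom b2\le sq-\binom{s+1}2+\binom s2=s(q-1).$$
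Hence $c-\delta(s)\le s\left(\frac{s-1}2-u-1\right)<0$.

This proves the claim. In particular, $s(J)\le b(J)$ for every $J$. By Lemma 4.2, equality holds for every $J$. The claim then gives $s(J)=b(J)=0$ for every $J$.

Let $Z\in\mathcal T$ be upper triangular. By the last assertion of Lemma 4.3, its first row vanishes off the diagonal. So $Z$ stays upper triangular when the first index is moved to the end. Repeating the argument shows that $Z$ is diagonal.

The upper triangular matrices have codimension $\kappa(\theta(n)-n)$. It follows that $\dim\mathbb S=\kappa\theta(n)$ and that $\mathbb S$ contains all diagonal matrices. In particular, $A^2\in\mathbb S$.

Since $A$ was an arbitrary point of the open set $\Omega$, the space $\mathbb S$ is closed under squaring. Hence it is closed under $B\circ C=BC+CB$. It contains $\mathbb KI_n$, so it is $\mathbb K$-linear.

We finish with the usual Peirce decomposition. Write $E_{ij}=e_ie_j^T$. For $C\in\mathbb S$ and $i\ne j$,
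$$E_{ii}\circ(E_{jj}\circ C)=C_{ij}E_{ij}+C_{ji}E_{ji}\in\mathbb S.$$
So $\mathbb S$ is the direct sum of the diagonal matrices and the spaces $\mathbb S\cap(\mathcal E_{ij}\oplus\mathcal E_{ji})$ with $i<j$. By Lemma 4.1(a), no $E_{ij}$ with $i\ne j$ lies in $\mathbb S$. Counting dimensions, each of these spaces is spanned over $\mathbb K$ by one matrix $E_{ij}+c_{ij}E_{ji}$ with $c_{ij}\ne0$. Put $c_{ji}=c_{ij}^{-1}$.

For distinct $i,j,l$ we have
$$(E_{ij}+c_{ij}E_{ji})\circ(E_{jl}+c_{jl}E_{lj})=E_{il}+c_{ij}c_{jl}E_{li}.$$
Thus $c_{ij}c_{jl}=c_{il}$, and so $c_{ij}=h_i/h_j$ for some nonzero scalars $h_i$. This says that $\mathbb S=\mathbb J_H$ with $H=\mathrm{diag}(h_1,\dots,h_n)$. The converse was noted at the start of the section. $\square$

The constant $9/4$ cannot be replaced by a constant smaller than $2$.

**Proposition 4.5.** *If $p<n<2p-1$, there is a $p$-updatable linear space of dimension $\kappa pn>\kappa\theta(n)$.*

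**Proof.** Let $A=\mathrm{diag}(1,\dots,n)$. For $|I|=p$, the kernel of the map $B\mapsto B|_{U_I}$ has codimension $pn$ over $\mathbb K$ and does not contain $A$. So all these maps are injective on a generic $\mathbb K$-subspace $\mathbb S\ni A$ with $\dim_{\mathbb K}\mathbb S=pn$. Injectivity persists when the $U_I$ vary slightly. Hence, near $A$, any $p$ eigenpairs determine the whole matrix in $\mathbb S$. $\square$

## 5. Examples

The first example illustrates Theorem 2.3. The second shows that Theorem 3.3 needs the hypothesis $m\ge k+2$.

**Example 5.1.** Let $\mathbb K=\mathbb R$, $n=3$ and $p=2$. Let $H_t=I_3+tL$, where $L=\mathrm{diag}(0,1,2)$ and $t$ is unknown. Consider the matrices with distinct real eigenvalues that lie in $\mathbb J_{H_t}$ for some nonsingular $H_t$, and whose eigenvectors satisfy $x_i^TLx_j\ne0$ for $i\ne j$. Any two eigenvectors determine $t$. So this class is $2$-updatable, and it has the maximal dimension $7$.

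Suppose that we are given the eigenpairs $\big(6,(1,1,1)^T\big)$ and $\big(-6,(1,1,-1)^T\big)$, and the targets $12$ and $-18$. Equation (2.5) reads $1-t=0$, so $H=\mathrm{diag}(1,2,3)$. Formula (1.2) gives
$$\triangle A=\begin{bmatrix}-1&-2&9\\-1&-2&9\\3&6&-3\end{bmatrix}.$$
This matrix annihilates the third eigenvector $(2,-1,0)^T$, which was not supplied.

**Example 5.2.** Let all $d_i=1$ and $n=p+1$. The maximal dimension is then $\kappa(n^2-n+1)$.

For $n=2$, take the matrices with eigenvectors $(1,t)^T$ and $(t+t^3,1)^T$, where $t\in\mathbb K$ is small, and with arbitrary distinct eigenvalues. Each eigenvector determines the other, and the dimension is $3\kappa$. However, no nonzero bilinear or sesquilinear form makes these two vectors orthogonal for an open set of values of $t$.

For $n\ge3$, let $\mathcal T'$ be a generic $\mathbb K$-subspace of codimension $n-1$ in the off-diagonal matrices. It contains no nonzero matrix supported in a single column. As $n-1\ge2$, it also meets $\mathcal E_{12}\oplus\mathcal E_{21}$ trivially. Let $\mathcal N$ be the image under (2.1) of a small ball in $\mathcal T'\oplus\{\text{diagonal matrices}\}$.

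Any $n-1$ eigenvectors determine the last one, so $\mathcal N$ is $p$-updatable and has the maximal dimension. If the ball is small enough, every tangent space of $\mathcal N$ meets $\mathcal E_{12}\oplus\mathcal E_{21}$ trivially. The tangent spaces of $\mathcal O(H)$ never do. Hence $\mathcal N$ contains no open piece of any $\mathcal O(H)$.

**Conclusion.** The no spillover formula of [7] attains the largest possible dimension once its scalar product is allowed $\kappa\gamma_k$ unknown real parameters. No other rule works on a class of larger dimension. Under (E), classes of maximal dimension come locally from orthosymmetric scalar products. Among linear structures with simple eigenvalues in $\mathbb K$, the Jordan algebras of symmetric bilinear forms are the unique largest ones for $n\ge9p/4+1$, and they are not the largest for $n<2p-1$. We have not settled the linear problem for $2p-1\le n<9p/4+1$, nor (Q2) for unequal groups with $k\ge2$.
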